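\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Critical strength of a singular memory]{Generation problem and critical memory strength for an evolution equation with singular memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
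\keywords{Singular kernel, resolvent family, Crandall--Pazy class, approximate controllability, Kolmogorov equation}
\subjclass[2020]{45N05, 47D06, 93B05}

\begin{abstract}
We study $w'=\A w+\kappa*\A w$, where $\A$ is closed and densely defined in a complex Banach space and $\kappa(t)=\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$, with $\alpha>0$, $\beta\ge0$ and $0<\nu<1$. We prove that a resolvent family exists for some $\alpha>0$ if and only if $\A$ generates an immediately differentiable $C_0$-semigroup $S$ with $\|\A S(t)\|=O(t^{-1/(1-\nu)})$ as $t\to0$. We also give a formula for a threshold $\alpha_*\in[0,\infty]$, independent of $\beta$, such that the family exists for $\alpha<\alpha_*$ and does not exist for $\alpha>\alpha_*$. Both outcomes occur at $\alpha_*$. Whenever the family exists, linear systems with bounded control operator have the same closed reachable space with and without memory, at each time. Below the threshold, if $\A$ has compact resolvent, approximate controllability persists under integrably bounded Carath\'eodory nonlinearities. For the Kolmogorov operator $\partial_v^2-v\partial_x$ on $\mathbb T\times(-1,1)$ with Dirichlet conditions, the critical order is $\nu=1/3$. At that order, $\alpha_*$ is the modulus of the first zero of the Airy function.
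\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the well-posedness and controllability of the system
\begin{equation}\label{SEq}
\left\{\begin{aligned}
w'(t)&=\A w(t)+\int_0^t\kappa(t-s)\A w(s)\dd s+\B u(t)+f(t,w(t)),\quad 0<t\le T,\\
w(0)&=\zeta.
\end{aligned}\right.
\end{equation}
Here $\A$ is a closed, densely defined operator in a complex Banach space $\W$. The control $u$ lies in $\mathrm L^2(0,T;\UU)$ for another Banach space $\UU$, and $\B:\UU\to\W$ is bounded. The kernel is
$$\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad \alpha>0,\quad\beta\ge0,\quad0<\nu<1.$$

Equations of this type arise in viscoelasticity and in heat conduction with memory \cite{CG,Pr}. Their solutions are expressed through the $(\alpha,\beta,\nu)$-resolvent family, which Ponce and Warma \cite{PW} constructed for sectorial operators. Arora and Ponce \cite{AP} based a controllability theory for \eqref{SEq} on this family, taking $\A$ sectorial of angle $\nu\pi/2$. Sectoriality is only a sufficient condition. We ask: \emph{which operators generate an $(\alpha,\beta,\nu)$-resolvent family, and how does the answer depend on the three parameters?}

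Two neighbouring problems are understood. If the kernel is locally of bounded variation on $[0,\infty)$, well-posedness is equivalent to generation of a $C_0$-semigroup \cite[Section 1]{Pr}. If $\beta=0$ and the instantaneous term $\A w$ is removed, the equation is fractional of order $1+\nu$, and well-posedness forces $\A$ to generate an analytic semigroup \cite{Baz}. In both cases the size of the kernel is irrelevant. For general kernels, \cite[Section 1]{Pr} provides necessary spectral conditions and a criterion of Hille--Yosida type. That criterion involves all derivatives of an operator-valued Laplace transform. It also presupposes exponential boundedness, which can fail for Volterra equations \cite{DP}.

We show that \eqref{SEq} selects a class lying between $C_0$-semigroups and analytic semigroups. The family exists for some $\alpha>0$ exactly when $\A$ generates an immediately differentiable $C_0$-semigroup $S$ with
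\begin{equation}\label{CP}
\|\A S(t)\|=O(t^{-p})\quad\text{as }t\to0^+,\qquad p:=\frac1{1-\nu}.
\end{equation}
Moreover, the size of the kernel now matters. For the generator of an immediately differentiable $C_0$-semigroup, define
\begin{equation}\label{delta}
\delta_\nu(\A):=\sup_{n\ge1}\ \liminf_{t\to0^+}\frac{np}{e\,t\,\|\A^nS(t)\|^{1/(np)}}\in[0,\infty],\qquad
\alpha_*(\A,\nu):=\frac{\delta_\nu(\A)}{\sin(\nu\pi/2)}.
\end{equation}
For every other operator, set both quantities equal to zero. We prove that the family exists for $\alpha<\alpha_*$ and does not exist for $\alpha>\alpha_*$, in every complex Banach space and for every $\beta\ge0$. To our knowledge, neither the characterization nor the threshold has appeared before.

Condition \eqref{CP} was introduced by Crandall and Pazy \cite{CrP}, who deduced from it that $\|(i\xi-\A)^{-1}\|=O(|\xi|^{-1/p})$. Wakaiki \cite{W1} proved the converse for generators in Hilbert spaces. His converse in Banach spaces \cite{W2} loses a logarithm. We therefore estimate the resolvent family directly from the semigroup, on narrow frequency bands. This preserves both the exponent and the constant.

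In Section \ref{s2}, we prove necessity and sufficiency (Theorems \ref{nec} and \ref{suf}). We then express the threshold through the resolvent of $\A$ in Hilbert spaces (Theorem \ref{hil}) and show that both outcomes occur at $\alpha=\alpha_*$ (Proposition \ref{end}). Section \ref{s3} transfers approximate controllability from the system without memory to the linear system with memory, and then, under compactness and boundedness assumptions, to \eqref{SEq}. Section \ref{s4} treats a Kolmogorov equation, whose generator is not sectorial.

We write $\R(z,\A)=(z-\A)^{-1}$ for $z\in\rho(\A)$, and $\|\cdot\|_{\A}$ for the graph norm. A hat denotes the Laplace transform, $*$ denotes convolution on $[0,\infty)$, and $\check\sigma(r)=\frac1{2\pi}\int_{\mathbb R}e^{ir\eta}\sigma(\eta)\dd\eta$. Integrals of operator families are taken strongly. Constants $C$ may change from line to line.

\section{Well-posedness and generation of the resolvent}\label{s2}
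We use the definition in \cite{AP,Pr}, which imposes no growth condition. Put $a=1+1*\kappa$.

\begin{Def}
An $(\alpha,\beta,\nu)$-resolvent family generated by $\A$ is a strongly continuous family $(\G(t))_{t\ge0}$ of bounded operators which leave $D(\A)$ invariant, commute with $\A$, and satisfy
\begin{equation}\label{REq}
\G(t)x=x+\int_0^ta(t-s)\G(s)\A x\dd s,\qquad x\in D(\A),\ t\ge0.
\end{equation}
\end{Def}

There is at most one such family, and its existence is equivalent to well-posedness of the homogeneous equation \cite[Section 1]{Pr}. Set
$$\gamma=1-\nu=\frac1p,\qquad c_0=\alpha\sin\frac{\nu\pi}2=\alpha\cos\frac{\gamma\pi}2,$$
$$m(\lambda)=\frac1{1+\alpha(\lambda+\beta)^{-\nu}},\qquad \phi(\lambda)=\lambda m(\lambda)=\frac1{\hat a(\lambda)},\qquad b(\lambda)=\lambda-\phi(\lambda).$$
For $c,r>0$, let
$$\Omega(c,r)=\{z\in\mathbb C:|z|\ge r,\ \re z\ge-c|z|^\gamma\}.$$

\begin{lem}\label{sym}
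There is $\omega_0\ge1$ such that the following hold, with $\Sigma=\{\omega_0+re^{i\theta}:r\ge0,\ |\theta|\le3\pi/4\}$.
\begin{itemize}
\item[(a)] The functions $m,b$ are holomorphic near $\Sigma$. On $\Sigma$, we have $b(\lambda)\sim\alpha\lambda^\gamma$ at infinity, $|m-1|\le\frac12$, $|b'|\le\frac14$, and
$$|b^{(j)}(\lambda)|\le C_j|\lambda|^{\gamma-j},\qquad|(m-1)^{(j)}(\lambda)|\le C_j|\lambda|^{-\nu-j},\qquad j\ge0.$$
\item[(b)] If $\re\lambda\ge\omega_0$, then $\re b(\lambda)\ge\frac12c_0|\lambda|^\gamma$. For fixed $\omega\ge\omega_0$, we have $\re b(\omega+i\xi)\sim c_0|\xi|^\gamma$ as $|\xi|\to\infty$.
\item[(c)] Given $c>c_0$ and $r>0$, there is $\omega\ge\omega_0$ such that $\phi(\lambda)\in\Omega(c,r)$ for $\re\lambda\ge\omega$.
\end{itemize}
\end{lem}
\begin{proof}
As $\lambda\to\infty$ in $|\arg\lambda|\le7\pi/8$, we have $1-m(\lambda)\sim\alpha\lambda^{-\nu}$ and $b(\lambda)\sim\alpha\lambda^\gamma$. Cauchy's estimates give (a) for large $\omega_0$. Part (b) follows from the same asymptotics, since $\alpha\re\lambda^\gamma\ge c_0|\lambda|^\gamma$ in the right half-plane, with equality on its boundary.

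For (c), take $c_0<c'<c$. Since $\re\phi'>0$, part (b) gives
$$\re\phi(\lambda)\ge\re\phi(\omega_0+i\im\lambda)\ge-c'|\lambda|^\gamma-C,\qquad\re\lambda\ge\omega_0.$$
The assertion follows because $|\phi(\lambda)|\sim|\lambda|$.
\end{proof}

We begin with necessity. The semigroup is recovered from $\G$ by a formula of subordination type (cf. \cite[Section 4]{Pr} and \cite{Baz}). Here the formula for $S(t)$ uses $\G$ only on $[0,t]$, so no growth assumption is needed.

\begin{theorem}\label{nec}
Suppose that $\A$ generates an $(\alpha,\beta,\nu)$-resolvent family $\G$. Then $\A$ generates an immediately differentiable $C_0$-semigroup $S$ satisfying \eqref{CP}, and $\alpha\le\alpha_*(\A,\nu)$. Moreover, there are continuous scalar functions $q_{0,t}$ such that
\begin{equation}\label{sub}
S(t)=\int_0^tq_{0,t}(t-s)\G(s)\dd s,\qquad t>0.
\end{equation}
\end{theorem}
\begin{proof}
Put $\ell=\phi'/m$. By Lemma \ref{sym}, $\ell$ is bounded on $\Sigma$ and $|\ell'(\lambda)|\le C|\lambda|^{-1-\nu}$. For $t>0$ and integers $n\ge-1$, define
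$$F_{n,t}=\phi^n\ell\,e^{-tb},\qquad q_{n,t}(r)=\frac1{2\pi i}\int_{\re\lambda=\omega_0}e^{\lambda r}F_{n,t}(\lambda)\dd\lambda.$$
For $\re\lambda\ge\omega_0$, we have $|F_{n,t}(\lambda)|\le C_n|\lambda|^ne^{-tc_0|\lambda|^\gamma/2}$. Hence $q_{n,t}$ is continuous. Closing the contour to the right shows that $q_{n,t}(r)=0$ for $r\le0$.

Define $S$ by \eqref{sub} and $S(0)=\I$. Fix $T>0$ and let $H(\lambda)=\int_0^Te^{-\lambda s}\G(s)\dd s$. By Fubini's theorem, for $0<t<T$,
\begin{equation}\label{Vn}
V_n(t):=\int_0^tq_{n,t}(t-s)\G(s)\dd s=\frac1{2\pi i}\int_{\re\lambda=\omega_0}e^{t\phi(\lambda)}\phi(\lambda)^n\ell(\lambda)H(\lambda)\dd\lambda.
\end{equation}
Thus $V_n'=V_{n+1}$ in operator norm, and $V_n=S^{(n)}$ for $n\ge0$.

\medskip\noindent\textbf{Step (1):} \emph{Bounds.} Let $\lambda=\omega_0+i\xi$. The inverse Fourier transform of $\xi\mapsto F'_{n,t}(\lambda)$ is $-re^{-\omega_0r}q_{n,t}(r)$. Hardy's inequality (Lemma \ref{hardy}) therefore gives
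\begin{equation}\label{H1}
\|S^{(n)}(t)\|\le C\int_{\mathbb R}|F_{n,t}'(\omega_0+i\xi)|\dd\xi,\qquad0<t<T,
\end{equation}
with $C$ independent of $n$ and $t$. For $n=0$,
$$|F'_{0,t}(\lambda)|\le C\big(|\lambda|^{-1-\nu}+t|\xi|^{\gamma-1}e^{-tc_0|\xi|^\gamma/2}\big).$$
The integral of the right side does not depend on $t$, so $S$ is bounded on $[0,T)$. For $n\ge1$,
$$|F'_{n,t}(\lambda)|\le C(n+t|\lambda|^\gamma)|\phi(\lambda)|^{n-1}e^{-t\re b(\lambda)},$$
again with $C$ independent of $n$ and $t$. Substitute $\xi=t^{-p}\eta$ in \eqref{H1}. For $t\le1$, we have $t^p|\lambda|\le\omega_0+|\eta|$ and $t\re b(\lambda)\ge c_0|\eta|^\gamma/2$. Dominated convergence yields
\begin{equation}\label{dn}
\limsup_{t\to0^+}t^{np}\|S^{(n)}(t)\|\le C\int_0^\infty(n+\eta^\gamma)\eta^{n-1}e^{-c_0\eta^\gamma}\dd\eta=C_1\frac{\Gamma(np+1)}{c_0^{np}},
\end{equation}
where $C_1=C(1+p/c_0)$ does not depend on $n$.

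\medskip\noindent\textbf{Step (2):} \emph{The equation for $S$.} For $x\in D(\A)$, set
$$E_x=1_{[0,T]}\G x-x-a*(1_{[0,T]}\G\A x).$$
This function vanishes on $[0,T]$ by \eqref{REq}, and $\|E_x(s)\|\le C(1+s)\|x\|_{\A}$. Hence, for $\re\lambda\ge\omega_0$,
\begin{equation}\label{trunc}
H(\lambda)x=\frac x\lambda+\frac{H(\lambda)\A x}{\phi(\lambda)}+\hat E_x(\lambda),\qquad\|\hat E_x(\lambda)\|\le Ce^{-T\re\lambda}\|x\|_{\A}.
\end{equation}
Insert this in \eqref{Vn} with $n=0$. The last term contributes zero, as we see by closing the contour to the right. The first contributes $x$ times
$$\frac1{2\pi i}\int_{\phi(\omega_0+i\mathbb R)}\frac{e^{tz}}z\dd z=1.$$
Indeed, the path avoids $(-\infty,0]$ because $|m-1|\le\frac12$. At its ends, $\re z\to-\infty$ and $\im z\to\pm\infty$, so it can be deformed into a Hankel contour.

We obtain $S(t)x=x+V_{-1}(t)\A x$. Since $|F_{-1,t}(\lambda)|\le C/|\lambda|$, Plancherel's theorem bounds $e^{-\omega_0r}q_{-1,t}(r)$ in $\mathrm L^2(0,\infty)$, uniformly in $t$. Thus $\|V_{-1}(t)\|\le C\sqrt t$. As $V_{-1}'=S$ and $T$ is arbitrary,
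\begin{equation}\label{ACP}
S(t)x=x+\int_0^tS(s)\A x\dd s,\qquad x\in D(\A),\ t\ge0.
\end{equation}

\medskip\noindent\textbf{Step (3):} \emph{Conclusion.} Local boundedness, \eqref{ACP} and the density of $D(\A)$ show that $S$ is strongly continuous. Since $\A$ is closed, \eqref{sub} shows that $S(t)$ preserves $D(\A)$ and commutes with $\A$. For $x\in D(\A)$, the function $r\mapsto S(r)S(t+s-r)x$ then has derivative zero on $[0,t]$. Hence $S$ is a $C_0$-semigroup.

By \eqref{ACP}, its generator extends $\A$. The dense invariant subspace $D(\A)$ is a core, so the generator equals $\A$. Since $S$ is smooth for $t>0$, we have $S^{(n)}(t)=\A^nS(t)$. Now \eqref{dn} with $n=1$ is \eqref{CP}. Finally, \eqref{dn} and Stirling's formula give
\[\delta_\nu(\A)\ge\lim_{n\to\infty}\frac{np\,c_0}{e\,(C_1\Gamma(np+1))^{1/(np)}}=c_0.\qedhere\]
\end{proof}

We turn to sufficiency. Let $0<c<\delta_\nu(\A)$. By \eqref{delta}, there is $n\ge1$ such that $\|\A^nS(t)\|\le(np/(ect))^{np}$ for all small $t>0$. To a large frequency $K$, associate
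$$\tau=\frac{np}{cK^\gamma},\qquad D_k=K^{-k}\A^kS(\tau),\quad0\le k\le n.$$
The choice of $\tau$ and Lemma \ref{mom} give
\begin{equation}\label{Dk}
\|D_n\|\le e^{-np},\qquad\|D_k\|\le C,
\end{equation}
uniformly for large $K$. For $z\ne0$, define
$$P_K(z)=\int_0^\tau e^{-zs}S(s)\dd s+\frac{e^{-z\tau}}K\sum_{k=0}^{n-1}\Big(\frac Kz\Big)^{k+1}D_k,\qquad Q_K(z)=e^{-z\tau}\Big(\frac Kz\Big)^nD_n.$$
For $n=1$, the identity in the next proof is the one behind the resolvent estimate of \cite{CrP}.

\begin{lem}\label{res}
If $\|Q_K(z)\|<1$, then $z\in\rho(\A)$ and
\begin{equation}\label{neu}
\R(z,\A)=\sum_{j=0}^\infty Q_K(z)^jP_K(z).
\end{equation}
For each $0<c_1<c$, there is $r>0$ such that
\begin{equation}\label{pseudo}
\Omega(c_1,r)\subset\rho(\A),\qquad\sup_{z\in\Omega(c_1,r)}|z|^\gamma\|\R(z,\A)\|<\infty.
\end{equation}
\end{lem}
\begin{proof}
The operator $P_K(z)$ maps $\W$ into $D(\A)$ and commutes with $\A$ and $Q_K(z)$. Also,
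$$(z-\A)P_K(z)=\I-e^{-z\tau}S(\tau)+e^{-z\tau}(\I-z^{-n}\A^n)S(\tau)=\I-Q_K(z).$$
This proves \eqref{neu}. For $z\in\Omega(c_1,r)$ with $r$ large, take $K=|z|$. Then $|e^{-zs}|\le e^{npc_1/c}$ for $0\le s\le\tau$. By \eqref{Dk}, $\|Q_K(z)\|\le e^{-np(1-c_1/c)}<1$ and $\|P_K(z)\|\le C(\tau+K^{-1})\le CK^{-\gamma}$.
\end{proof}

The next lemma reduces generation to an estimate on $D(\A)$.

\begin{lem}\label{brom}
Suppose that \eqref{pseudo} holds for some $c_1>c_0$ and $r>0$. Then, for some $\omega\ge\omega_0$, there are linear maps $\G(t):D(\A)\to\W$, $t\ge0$, such that each orbit $\G(\cdot)x$ is continuous, is $O(e^{\omega t})$, and has Laplace transform
$$L(\lambda)x:=m(\lambda)\R(\phi(\lambda),\A)x,\qquad\re\lambda>\omega.$$
If $\|\G(t)x\|\le Ce^{\omega't}\|x\|$ for some $C,\omega'$, all $t>0$ and all $x\in D(\A)$, these maps extend to an $(\alpha,\beta,\nu)$-resolvent family generated by $\A$.
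\end{lem}
\begin{proof}
By Lemma \ref{sym}(c), $\|\R(\phi(\lambda),\A)\|\le C|\lambda|^{-\gamma}$ in a half-plane $\re\lambda\ge\omega$. For $x\in D(\A)$,
\begin{equation}\label{Lid}
L(\lambda)x=\frac x\lambda+\frac{\R(\phi(\lambda),\A)\A x}\lambda=\frac x\lambda+\hat a(\lambda)L(\lambda)\A x.
\end{equation}
The absolutely convergent formula
$$\G(t)x=x+\frac1{2\pi i}\int_{\re\lambda=\omega}e^{\lambda t}\lambda^{-1}\R(\phi(\lambda),\A)\A x\dd\lambda$$
therefore defines maps with the stated properties, and $\G(0)x=x$. Under the additional bound, they extend by density to a strongly continuous family on $\W$. The extensions commute with the resolvent of $\A$, and hence with $\A$. Equation \eqref{REq} follows from \eqref{Lid} by uniqueness of the Laplace transform.
\end{proof}

\begin{theorem}\label{suf}
Let $0<\alpha<\alpha_*(\A,\nu)$ and $\beta\ge0$. Then $\A$ generates an $(\alpha,\beta,\nu)$-resolvent family $\G$. It is exponentially bounded, and norm continuous for $t>0$. If $\A$ has compact resolvent, then $\G(t)$ is compact for $t>0$.
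\end{theorem}
\begin{proof}
Fix $c_0<c_1<c<\delta_\nu(\A)$, and let $n,\tau,D_k$ be as above. Lemmas \ref{res} and \ref{brom} define $\G(t)$ on $D(\A)$. Increase $\omega$ so that $e^{-\omega t}\|S(t)\|$ and each orbit $e^{-\omega t}\G(t)x$ decay exponentially. Choose $d>1$ so close to $1$ that
$$\vartheta:=d^{2n}\exp\big(np(c_1d^\gamma/c-1)\big)<1.$$

\noindent\textbf{Step (1):} \emph{Frequency decomposition.} Take a smooth function $\chi_0$ supported in $[-d,d]$ and equal to $1$ on $[-1,1]$. Then $\chi(\eta)=\chi_0(\eta)-\chi_0(d\eta)$ is supported in $I_d=\{d^{-1}\le|\eta|\le d\}$. For $K=K_0d,K_0d^2,\dots$, with $K_0$ large, put
\begin{align*}
\G_K(t)&=\frac1{2\pi}\int_{\mathbb R} e^{i\xi t}\chi(\xi/K)L(\omega+i\xi)\dd\xi,\\
S_K(t)&=\frac1{2\pi}\int_{\mathbb R} e^{i\xi t}\chi(\xi/K)\R(\omega+i\xi,\A)\dd\xi,\\
Z(t)&=\frac1{2\pi}\int_{\mathbb R} e^{i\xi t}\chi_0(\xi/K_0)\big[L(\omega+i\xi)-\R(\omega+i\xi,\A)\big]\dd\xi.
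\end{align*}
Each of these functions is bounded and norm continuous. The cutoffs telescope, and $K\check\chi_0(K\cdot)$ is an approximate identity. Hence
\begin{equation}\label{dec}
e^{-\omega t}\big(\G(t)x-S(t)x\big)=Z(t)x+\sum_K\big(\G_K(t)-S_K(t)\big)x,\qquad t>0,\ x\in D(\A).
\end{equation}
We shall prove that, with $C$ independent of $K$ and $t>0$,
\begin{equation}\label{key}
\|\G_K(t)-S_K(t)\|\le C\Big(K^{-\nu}+\min\Big\{\frac t\tau,\frac\tau t\Big\}\Big).
\end{equation}

\medskip\noindent\textbf{Step (2):} \emph{Expansion on one band.} For $\eta\in I_d$, write $\lambda=\omega+iK\eta$ and
$$h(\eta)=b(\lambda)-\omega,\qquad g(\eta)=\frac K{\phi(\lambda)},\qquad\mu(\eta)=m(\lambda),\qquad\theta=e^{-np}g^ne^{\tau h}.$$
With $D=e^{np}D_n$, we have $\|D\|\le1$ and
$$e^{-s\phi(\lambda)}=e^{-iK\eta s}e^{sh(\eta)},\qquad Q_K(\phi(\lambda))=e^{-iK\eta\tau}\theta(\eta)D.$$
Lemma \ref{sym}(a) gives the following bounds in $C^3(I_d)$:
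\begin{equation}\label{C3}
\|\tau h\|_{C^3}+\|g\|_{C^3}+\|\theta\|_{C^3}\le C,\qquad\|\mu-1\|_{C^3}\le CK^{-\nu}.
\end{equation}
For large $K_0$, Lemma \ref{sym} also gives $\re h\le c_1(dK)^\gamma$ and $|g|\le d^2$. Therefore $|\theta|\le\vartheta$, and
$$\|\theta^j\|_{C^3}\le C(1+j)^3\vartheta^j,\qquad j\ge0.$$
For $0\le s\le\tau$ and $0\le k<n$, set
$$\sigma_{j,s}=\chi\mu\theta^je^{sh},\qquad\psi_{j,k}=\chi\mu\theta^je^{\tau h}g^{k+1}.$$
Inserting \eqref{neu} in the definition of $\G_K$ yields
\begin{equation}\label{exp}
\begin{aligned}
\G_K(t)=\sum_{j=0}^\infty D^j\Big[&\int_0^\tau K\check\sigma_{j,s}\big(K(t-j\tau-s)\big)S(s)\dd s\\
&+\sum_{k=0}^{n-1}\check\psi_{j,k}\big(K(t-(j+1)\tau)\big)D_k\Big].
\end{aligned}
\end{equation}
For smooth $\sigma$ supported in $I_d$, integration by parts gives
\begin{equation}\label{ibp}
|\check\sigma(r)|\le C\|\sigma\|_{C^3}(1+|r|)^{-3}.
\end{equation}
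Consequently, the $j$th term of \eqref{exp} has norm at most
\begin{equation}\label{jth}
C(1+j)^3\vartheta^j\Big(1+K\operatorname{dist}\big(t,[j\tau,(j+1)\tau]\big)\Big)^{-2}.
\end{equation}
All bounds in this step remain true with $b=0$, $m=1$ and $\phi(\lambda)=\lambda$. Thus $S_K$ has an expansion of the same form, with the same estimates.

\medskip\noindent\textbf{Step (3):} \emph{Proof of \eqref{key}.} Note that $K\tau=(np/c)K^\nu$.

Suppose first that $t\ge\tau/2$. If $(j+1)\tau\le t/2$, the distance in \eqref{jth} is at least $\tau/4$. These terms contribute at most $C(K\tau)^{-2}$. For the other terms, $1<2(j+1)\tau/t$, so their sum is at most $C(\tau/t)\sum_j(1+j)^4\vartheta^j$. The same holds for $S_K$, and \eqref{key} follows in this case.

Suppose now that $t<\tau/2$. By \eqref{ibp} and \eqref{jth}, everything in \eqref{exp} except the integral with $j=0$ contributes at most $C(K\tau)^{-2}$. The same is true for $S_K$. In the difference of the two remaining integrals, the symbol is $\chi(\mu e^{sh}-e^{-\omega s})$. By \eqref{C3}, its $C^3$ norm is at most $C(K^{-\nu}+s/\tau)$. Using $s\le t+|t-s|$, we bound this difference by
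$$C\int_0^\tau\frac{K\,(K^{-\nu}+s/\tau)}{(1+K|t-s|)^3}\dd s\le C\Big(K^{-\nu}+\frac t\tau+\frac1{K\tau}\Big).$$
This proves \eqref{key}.

\medskip\noindent\textbf{Step (4):} \emph{Summation.} Both $K$ and $\tau$ run through geometric sequences. The right side of \eqref{key} therefore has a sum over $K$ that is bounded independently of $t>0$. By \eqref{dec}, $\|\G(t)x\|\le Ce^{\omega t}\|x\|$, and Lemma \ref{brom} gives the resolvent family.

The series in \eqref{dec} converges in operator norm, uniformly for $t\ge t_0>0$. Since $S$ is norm continuous for $t>0$, so is $\G$. If $\A$ has compact resolvent, then $Z(t)$, $\G_K(t)$ and $S_K(t)$ are compact. So is $S(t)$ for $t>0$, since it maps $\W$ boundedly into $D(\A)$. Hence $\G(t)$ is compact.
\end{proof}

\begin{cor}\label{cor}
Let $\A$ be closed and densely defined, and let $\beta\ge0$.
\begin{itemize}
\item[(a)] The operator $\A$ generates an $(\alpha,\beta,\nu)$-resolvent family for some $\alpha>0$ if and only if it generates an immediately differentiable $C_0$-semigroup satisfying \eqref{CP}.
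\item[(b)] If $\A$ generates such a semigroup and $\|\A S(t)\|=o(t^{-p})$, then $\alpha_*(\A,\nu)=\infty$.
\item[(c)] If $\alpha_*(\A,\nu)>0$, then $\alpha_*(\A,\nu')=\infty$ for $\nu<\nu'<1$.
\end{itemize}
\end{cor}
\begin{proof}
For (a) and (b), take $n=1$ in \eqref{delta} and use Theorems \ref{nec} and \ref{suf}. In (c), these theorems give \eqref{CP} for $\nu$, so (b) applies to $\nu'$.
\end{proof}

Part (b) covers analytic semigroups of every angle. By (a), an unbounded generator of a $C_0$-group never generates an $(\alpha,\beta,\nu)$-resolvent family.

In a Hilbert space, the threshold can be read from the resolvent of $\A$. The proof uses the Plancherel argument of Gomilko \cite{Go} and Shi and Feng \cite{SF}.

\begin{theorem}\label{hil}
Let $\A$ generate a $C_0$-semigroup $S$ on a Hilbert space. Then, with $\sup\emptyset=0$,
$$\delta_\nu(\A)=\sup\{c_1>0:\eqref{pseudo}\text{ holds for some }r>0\}.$$
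In particular, if $\A$ is also normal and unbounded, then
\begin{equation}\label{normal}
\delta_\nu(\A)=\liminf_{z\in\sigma(\A),\,|z|\to\infty}\frac{-\re z}{|z|^{1-\nu}}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{res} gives the inequality $\le$. Conversely, assume \eqref{pseudo} and choose any $\alpha>0$ with $c_0<c_1$. Take $\G$, $L$ and $\omega$ from Lemma \ref{brom}, increasing $\omega$ so that $\|S(t)\|\le Ce^{\omega t}$. For $\re\lambda>\omega$, the resolvent identity reads
$$\R(\phi(\lambda),\A)=\big[\I+b(\lambda)\R(\phi(\lambda),\A)\big]\R(\lambda,\A).$$
The bracket is uniformly bounded and commutes with $\R(\lambda,\A)$. Since $L'=m'\R(\phi,\A)-m\phi'\R(\phi,\A)^2$, we obtain
$$|\langle L'(\lambda)x,y\rangle|\le C|\lambda|^{-2}\|x\|\|y\|+C\|\R(\lambda,\A)x\|\,\|\R(\lambda,\A)^*y\|.$$
Fix $t>0$ and integrate over $\re\lambda=\omega+1/t$. Plancherel's theorem, applied to $S$ and $S^*$, bounds the integral by $Ct\|x\|\|y\|$.

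For $x\in D(\A)$, the function $-\langle L'(\lambda)x,y\rangle$ is the Laplace transform of $s\langle\G(s)x,y\rangle$. Inversion at $s=t$ gives $\|\G(t)x\|\le Ce^{\omega t}\|x\|$. Thus the resolvent family exists, and $c_0\le\delta_\nu(\A)$ by Theorem \ref{nec}. Letting $c_0\uparrow c_1$ proves the equality. Formula \eqref{normal} follows from $\|\R(z,\A)\|=1/\operatorname{dist}(z,\sigma(\A))$.
\end{proof}

The next result shows that the value of $\alpha_*$ does not decide the case of equality.

\begin{pro}\label{end}
Fix $\alpha,\beta,\nu$. There are diagonal operators $\A_0,\A_1$ on $\ell^2$, both generating compact semigroups, with $\alpha_*(\A_0,\nu)=\alpha_*(\A_1,\nu)=\alpha$ and the following properties.
\begin{itemize}
\item[(a)] The operator $\A_0$ generates an $(\alpha,\beta,\nu)$-resolvent family $\G(t)=\operatorname{diag}(g_k(t))$, and $|g_k(t)|\to e^{\omega_0t}$ as $k\to\infty$. In particular, no $\G(t)$ is compact.
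\item[(b)] The operator $\A_1$ generates no $(\alpha,\beta,\nu)$-resolvent family.
\end{itemize}
\end{pro}
\begin{proof}
For $\varepsilon\in\{0,1\}$ and $k\ge1$, let
$$\lambda_k=\omega_0+\varepsilon\log k+ik,\qquad z_k=\phi(\lambda_k),\qquad\A_\varepsilon=\operatorname{diag}(z_k).$$
Then $|z_k|\sim k$ and $-\re z_k\sim c_0k^\gamma$. The semigroup is therefore compact, and \eqref{normal} gives $\alpha_*=\alpha$.

Let $g_k$ solve $g_k=1+z_k\,a*g_k$, so that $\hat g_k=m/(\phi-z_k)$. Any two points of $\Sigma$ are joined in $\Sigma$ by a path of length at most $\sqrt2$ times their distance. Since $|b'|\le\frac14$, it follows that $|\phi(\lambda)-z_k|\ge\frac12|\lambda-\lambda_k|$ on $\Sigma$. Hence $\lambda_k$ is the only pole of $\hat g_k$ in $\Sigma$, and $|\hat g_k|\le C/k$ on $\partial\Sigma$. Moving the inversion contour to $\partial\Sigma$ gives
$$\Big|g_k(t)-\frac{m(\lambda_k)}{\phi'(\lambda_k)}e^{\lambda_kt}\Big|\le\frac{Ce^{\omega_0t}}{kt},\qquad t>0.$$
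Here $m(\lambda_k)/\phi'(\lambda_k)\to1$. For $0\le t\le1/k$, Gronwall's inequality gives $|g_k(t)|\le C$.

If $\varepsilon=0$, the $g_k$ are thus uniformly bounded on bounded intervals, and $\operatorname{diag}(g_k(t))$ is the family in (a). If $\varepsilon=1$, then $|g_k(t)|\sim k^te^{\omega_0t}$ for $t>0$. By \eqref{REq}, a resolvent family would have every $g_k(t)$ as an eigenvalue at time $t$, which is impossible.
\end{proof}

\section{Controllability of the systems}\label{s3}
In this section, $\A$ generates an $(\alpha,\beta,\nu)$-resolvent family $\G$, and $S$ is the semigroup of Theorem \ref{nec}. A \emph{mild solution} of \eqref{SEq} is a function $w\in C([0,T];\W)$ with
$$w=\G(\cdot)\zeta+\G*\big(\B u+f(\cdot,w(\cdot))\big).$$
The system is \emph{approximately controllable in time $T$} if, for every $\zeta$, the final values of its mild solutions form a dense set as $u$ varies.

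\subsection{Linear control problem}
Let $\mathcal R_T^\kappa$ and $\mathcal R_T^0$ be the ranges of $u\mapsto(\G*\B u)(T)$ and $u\mapsto(S*\B u)(T)$ on $\mathrm L^2(0,T;\UU)$. Pandolfi \cite{Pa} showed that heat equations with singular memory inherit approximate controllability from the heat equation. His proof uses self-adjointness and analyticity in time. The next theorem needs neither.

\begin{theorem}\label{lin}
For every $T>0$, we have $\overline{\mathcal R_T^\kappa}=\overline{\mathcal R_T^0}$. In particular, \eqref{SEq} with $f=0$ is approximately controllable in time $T$ if and only if $w'=\A w+\B u$ is.
\end{theorem}
\begin{proof}
A functional $x^*\in\W^*$ annihilates $\mathcal R_T^\kappa$ exactly when $\langle x^*,\G(\cdot)y\rangle=0$ on $[0,T]$ for all $y\in\B\UU$. The same holds for $\mathcal R^0_T$ and $S$. By the Hahn--Banach theorem, it suffices to prove that, for $y\in\W$,
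$$\langle x^*,\G(\cdot)y\rangle=0\text{ on }[0,T]\quad\Longleftrightarrow\quad\langle x^*,S(\cdot)y\rangle=0\text{ on }[0,T].$$
The forward implication follows from \eqref{sub}.

For the converse, take $\lambda$ real and large, and apply \eqref{trunc} to $x=\R(\phi(\lambda),\A)y$. Since $\|x\|_{\A}\le C\|y\|$, multiplication by $\phi(\lambda)$ gives
$$\|H(\lambda)y-m(\lambda)\R(\phi(\lambda),\A)y\|\le C\lambda e^{-T\lambda}\|y\|.$$
The assumption on $S$ implies $\langle x^*,\R(\phi(\lambda),\A)y\rangle=O(e^{-T\phi(\lambda)})$. As $\phi(\lambda)/\lambda\to1$, we obtain $\langle x^*,H(\lambda)y\rangle=O(e^{-T'\lambda})$ for every $T'<T$. Lemma \ref{ler} completes the proof.
\end{proof}

\begin{rem}
Memory of critical strength can create exact controllability. Take $\A_0$ from Proposition \ref{end} and $\B=\I$. The Gramian is diagonal, with positive entries $\int_0^T|g_k(t)|^2\dd t$. Their lower limit is at least $T$ by Fatou's lemma. Hence the Gramian is invertible, and $\mathcal R_T^\kappa=\ell^2$ for every $T>0$. The system without memory is not exactly controllable in any time, because its semigroup is compact \cite{Tr}.
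\end{rem}

\subsection{Semilinear control problem}
We use the assumptions of \cite{AP} on $f:[0,T]\times\W\to\W$.
\begin{itemize}
\item[\textbf{\textit{(F1)}}] The function $f(t,w)$ is strongly measurable in $t$ for every $w$, and continuous in $w$ for a.e. $t$.
\item[\textbf{\textit{(F2)}}] For some $f_0\in\mathrm L^1(0,T)$, we have $\|f(t,w)\|\le f_0(t)$ for a.e. $t$ and all $w$.
\end{itemize}
The next theorem extends \cite[Theorem 3.11]{AP} to non-sectorial operators and to arbitrary Banach state and control spaces. Given Theorems \ref{suf} and \ref{lin}, its proof is a compactness argument of the kind used by Seidman \cite{Se}.

\begin{theorem}\label{semi}
Suppose that $0<\alpha<\alpha_*(\A,\nu)$, that $\A$ has compact resolvent, and that \textbf{(F1)}--\textbf{(F2)} hold. If $w'=\A w+\B u$ is approximately controllable in time $T$, then so is \eqref{SEq}.
\end{theorem}
\begin{proof}
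Let $\mathcal K$ be the closure in $C([0,T];\W)$ of the convex set
$$\{\G*h:h\in\mathrm L^1(0,T;\W),\ \|h(t)\|\le f_0(t)\text{ a.e.}\}.$$
The part of $(\G*h)(t)$ coming from $t-s<\eta$ tends to zero with $\eta$, uniformly in $t$ and $h$. On $[\eta,T]$, the family $\G$ is norm continuous and compact-valued by Theorem \ref{suf}. In particular, $\{\G(r)x:\eta\le r\le T,\ \|x\|\le1\}$ has compact closed convex hull. These facts give equicontinuity and pointwise relative compactness, so $\mathcal K$ is compact by the Arzel\`a--Ascoli theorem.

Fix $\zeta,\zeta_1\in\W$ and $\varepsilon>0$, and put $y(v)=\zeta_1-\G(T)\zeta-v(T)$ for $v\in\mathcal K$. By Theorem \ref{lin} and compactness, there are finitely many controls $u_j$ such that the open sets
$$\{v\in\mathcal K:\|(\G*\B u_j)(T)-y(v)\|<\varepsilon\}$$
cover $\mathcal K$. Let $(\pi_j)$ be a subordinate partition of unity, and set
$$u_v=\sum_j\pi_j(v)u_j,\qquad w_v=\G(\cdot)\zeta+\G*\B u_v+v.$$
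Then $\|w_v(T)-\zeta_1\|<\varepsilon$ for every $v\in\mathcal K$. The map $v\mapsto\G*f(\cdot,w_v(\cdot))$ sends $\mathcal K$ into itself and is continuous by dominated convergence. Schauder's theorem provides a fixed point $v$. For this $v$, the function $w_v$ is a mild solution with control $u_v$.
\end{proof}

\section{Application}\label{s4}
Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $a_1=-2.338\ldots$ be the first zero of the Airy function $\operatorname{Ai}$.

\begin{Ex}
For $(x,v)\in\mathbb T\times(-1,1)$, consider the Kolmogorov equation with memory
\begin{equation}\label{kol}
\left\{\begin{aligned}
&\partial_tw=(\partial_v^2-v\partial_x)w+\kappa*(\partial_v^2-v\partial_x)w+1_{(v_1,v_2)}(v)u+F(w),\\
&w(t,x,\pm1)=0,\qquad w(0,x,v)=\zeta(x,v),
\end{aligned}\right.
\end{equation}
where $-1\le v_1<v_2\le1$ and $F:\mathbb C\to\mathbb C$ is bounded and continuous.
\end{Ex}

Take $\W=\UU=\mathrm L^2(\mathbb T\times(-1,1))$. Using Fourier series in $x$, define $\A$ as the orthogonal sum of
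$$\A_k=\partial_v^2-ikv,\qquad D(\A_k)=\mathrm H^2(-1,1)\cap\mathrm H_0^1(-1,1),\qquad k\in\mathbb Z.$$
Each $\A_k$ is m-dissipative, has compact resolvent, and has numerical range in $N_k=\{z:\re z\le0,\ |\im z|\le|k|\}$. Thus $\A$ generates a contraction semigroup.

We use the following estimate for the complex Airy operator, from Beauchard, Helffer, Henry and Robbiano \cite{BHHR} (see also Almog \cite{Al}). For every $0<c'<|a_1|/2$, there are $C$ and $k_0$ such that
\begin{equation}\label{airy}
z\in\rho(\A_k),\quad\|\R(z,\A_k)\|\le C|k|^{-2/3},\qquad\text{if }|k|\ge k_0\text{ and }\re z\ge-c'|k|^{2/3}.
\end{equation}
This is the uniform resolvent bound for the Dirichlet operator $-\partial_y^2+iy$ on long intervals, rescaled by $y=|k|^{1/3}v$.

\begin{theorem}
For this operator,
$$\alpha_*(\A,\nu)=\begin{cases}0,&0<\nu<1/3,\\|a_1|,&\nu=1/3,\\\infty,&1/3<\nu<1.\end{cases}$$
If $0<\alpha<\alpha_*(\A,\nu)$ and $\beta\ge0$, then \eqref{kol} is approximately controllable in every time $T>0$.
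\end{theorem}
\begin{proof}
\noindent\textbf{Step 1:} \emph{Lower bound at $\nu=1/3$.} Here $\gamma=2/3$. Fix $0<c<c'<|a_1|/2$, and choose $0<\varepsilon<1$ with $c\le c'(1-\varepsilon)^{2/3}$. Let $z\in\Omega(c,r)$, with $r$ large.

If $|k|\ge(1-\varepsilon)|z|$, then \eqref{airy} gives $\|\R(z,\A_k)\|\le C|z|^{-2/3}$. Otherwise,
$$\operatorname{dist}(z,N_k)\ge\varepsilon|z|-c|z|^{2/3}\ge\varepsilon|z|/2,$$
so $z\in\rho(\A_k)$ and $\|\R(z,\A_k)\|\le2/(\varepsilon|z|)$. Theorem \ref{hil} now gives $\delta_{1/3}(\A)\ge|a_1|/2$.

\medskip\noindent\textbf{Step 2:} \emph{Upper bound at $\nu=1/3$.} For $k>0$, the substitution $v=-1+k^{-1/3}y$ turns $\A_k$ into $ik+k^{2/3}(\partial_y^2-iy)$ on $(0,2k^{1/3})$. The function $\psi(y)=\operatorname{Ai}(e^{i\pi/6}y+a_1)$ satisfies
$$\psi(0)=0,\qquad\psi''-iy\psi=a_1e^{i\pi/3}\psi.$$
Both $\psi$ and $\psi'$ decay faster than every power as $y\to+\infty$. Multiply $\psi$ by a fixed smooth function of $v$, equal to $1$ near $-1$ and to $0$ near $1$. After normalization, we obtain unit vectors $\psi_k\in D(\A_k)$ with
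$$\|(z_k-\A_k)\psi_k\|\to0,\qquad z_k=ik+a_1e^{i\pi/3}k^{2/3}.$$
Since $-\re z_k/|z_k|^{2/3}\to|a_1|/2$, condition \eqref{pseudo} fails for every $c_1>|a_1|/2$. Hence $\delta_{1/3}(\A)=|a_1|/2$. As $\sin(\pi/6)=1/2$, we obtain $\alpha_*(\A,1/3)=|a_1|$. Corollary \ref{cor}(c) gives the values for all other $\nu$.

\medskip\noindent\textbf{Step 3:} \emph{Approximate controllability.} By \eqref{airy}, $\|\R(1,\A_k)\|\to0$ as $|k|\to\infty$, so $\A$ has compact resolvent. The map $w\mapsto F\circ w$ satisfies \textbf{\textit{(F1)}}--\textbf{\textit{(F2)}}.

Let $\B$ be multiplication by $1_{(v_1,v_2)}$, and suppose that $\B^*S(t)^*y=0$ on $[0,T]$. The $k$th Fourier coefficient of $S(t)^*y$ solves $\partial_t\varphi=\partial_v^2\varphi+ikv\varphi$ and vanishes on $(0,T)\times(v_1,v_2)$. By Holmgren's theorem, it vanishes on $(0,T)\times(-1,1)$. Letting $t\to0$ gives $y=0$. The system without memory is thus approximately controllable in time $T$, and Theorem \ref{semi} applies.
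\end{proof}

\section{Concluding Remarks}
The three parameters of the kernel play separate roles in the generation problem. The order $\nu$ selects the Crandall--Pazy class \eqref{CP}. Within that class, the strength $\alpha$ is limited by the threshold \eqref{delta}, and the rate $\beta$ does not affect the threshold. Below it, the resolvent family is norm continuous for $t>0$, and compact when $\A$ has compact resolvent. This allowed us to treat semilinear control problems without sectoriality.

At $\alpha=\alpha_*$, generation depends on finer information about $\A$, as Proposition \ref{end} shows. We have not given a criterion for that case. For \eqref{kol}, this leaves only $(\alpha,\nu)=(|a_1|,1/3)$ undecided.

\appendix
\section{}
We record three classical facts used above. The first is Hardy's inequality for the half-plane \cite{HT}; see also \cite[Chapter 11]{Du}.

\begin{lem}\label{hardy}
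There is an absolute constant $C$ with the following property. If $g\in\mathrm L^1(\mathbb R)$ and $\check g(r)=0$ for $r\le0$, then $\int_0^\infty|\check g(r)|r^{-1}\dd r\le C\|g\|_{\mathrm L^1}$.
\end{lem}

\begin{lem}\label{mom}
Let $\A$ generate a $C_0$-semigroup $S$, and let $n\ge1$. There is $C$ such that
$$K^{-k}\|\A^kx\|\le C\big(\|x\|+K^{-n}\|\A^nx\|\big),\qquad x\in D(\A^n),\ K\ge1,\ 0\le k\le n.$$
\end{lem}
\begin{proof}
For $j=1,\dots,n$, Taylor's formula gives
$$\Big\|S(j/K)x-\sum_{k=0}^{n-1}\frac{j^k}{k!}K^{-k}\A^kx\Big\|\le CK^{-n}\|\A^nx\|.$$
It remains to invert the Vandermonde matrix $(j^k)$.
\end{proof}

\begin{lem}\label{ler}
Let $g\in C([0,T])$. If $\int_0^Te^{-\lambda s}g(s)\dd s=O(e^{-T'\lambda})$ as $\lambda\to+\infty$ for every $T'<T$, then $g=0$.
\end{lem}
\begin{proof}
For $0<T'<T$, the hypothesis shows that the sequence $\int_0^{T'}e^{js}g(T'-s)\dd s$, $j\in\mathbb N$, is bounded. By \cite[Chapter 4, Lemma 1.1]{Pz}, this forces $g=0$ on $[0,T']$.
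\end{proof}

\end{document}
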